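\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\HH{\mathbf{H}}
\newcommand\II{\mathbf{I}}
\newcommand\F{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The cost of gruppen secret recovery\\
{\normalsize or}\\
how much must you talk to get a password back?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Csirmaz's $k$ out of $n$ {\em gruppen secret sharing} everyone owns an
$s$ bit secret which any $k$ others can recover, while $k-1$ others learn
nothing about it. Shares of $(n-k)s$ bits are necessary and sufficient, but
the known ways to recover one secret privately from such shares send on the
order of $k^2s$ bits. We determine, within a factor of four, how this cost
depends on the share size. With shares of $(n-k+r)s$ bits, $0\le r\le k-1$,
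the least cost of a recovery by $k$ helpers is $\Theta(k^2s/(r+1))$ bits,
whatever $n$ is. For $r=0$ it is exactly $k(k+1)s/2$. Privacy is perfect,
holds against honest but curious coalitions, and must survive repeated
recoveries. The lower bound allows nonlinear schemes and any number of
rounds. The construction takes two rounds and needs long secrets.

We also show that setting up a gruppen scheme over private channels without
a dealer takes at least $n(n-1)s$ bits. Our schemes meet this bound, which
improves on the original set-up by a factor of $n-k$.
\end{abstract}

\section{Introduction}

The $n$ members of a team back up their passwords with each other. Any $k$
of them should be able to give a forgotten password back to its owner, and
no $k-1$ of them should learn anything about the passwords of the rest. If
the passwords have $s$ bits and each is distributed by Shamir's scheme
\cite{shamir}, then everyone keeps a share of $(n-1)s$ bits. Csirmaz
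\cite{csirmaz} called this task {\em gruppen secret sharing}, and proved that
the optimal share size is $(n-k)s$.

The saving has a price. With Shamir's scheme each of the $k$ helpers sends
$s$ bits to the owner, and that is all. Csirmaz observed that the same
procedure leaks information in his scheme. He repaired it by letting the
helpers exchange random masks first, which raises the traffic from $ks$ to
$k^2s$ bits.

Must short shares be paid for by this much talking?

We show that the shortest shares must, but slightly longer ones need not.
{\em Adding $rs$ bits to each share divides the least possible traffic by
$r+1$, up to a constant factor} ($0\le r\le k-1$). For example, when $n=2k$,
shares which are longer than the optimum by a fraction $1/\sqrt k$ allow
recovery with $O(k^{3/2}s)$ bits, and this order is best possible. The obvious
compromise is to handle part of every secret by Csirmaz's scheme and the rest
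by Shamir's. Its traffic stays quadratic until almost the whole saving has
been given up.

The closest earlier work falls into two groups.
\begin{enumerate}
\item {\em Repairing a share of a single secret.} The enrolment protocol
sends $k^2$ field elements \cite{stinson-wei}, which Laing and Stinson
\cite{laing-stinson} reduced to $k(k+1)/2$. This reduction applies to
Csirmaz's scheme, too. Stinson and Wei \cite{stinson-wei} trade share size
for communication when only certain helper sets have to work. Secure
regenerating codes \cite{pawar,secure-det} forbid the helpers to talk to each
other. Huang and Bruck \cite{huang-bruck} allow it, bound the traffic for
schemes of optimal rate, and ask what happens at other rates. Our task
differs from share repair: the object to be recovered is only a small part of
what its owner stores.
\item {\em Private summation.} The number of messages was determined by Chor
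and Kushilevitz \cite{chor-kush}; see Sun \cite{sun} for the number of bits.
There the inputs are independent and must be hidden. Here they are correlated
as the designer pleases, and only the secrets must be hidden. This is why the
quadratic cost can be avoided.
\end{enumerate}
Mutual backup of keys has also been studied with computational security
\cite{anarkey}. We know of no earlier lower bound on the communication in
gruppen schemes.

Section \ref{sec:defs} gives the model and the theorems, and Section
\ref{sec:bounds} proves the lower bound for recovery. The construction is in
Sections \ref{sec:scheme} and \ref{sec:recovery}. It uses the determinant
codes of Elyasi and Mohajer \cite{elyasi}, but nobody stores a codeword.
Instead, the participants share the {\em syndrome} of their secrets. Section
\ref{sec:setup} finds the exact cost of doing without a dealer.

\section{The ``cost'' of a recovery}\label{sec:defs}

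Throughout, $P$ is the set of the $n$ participants, and $2\le k<n$. The
secrets $S_i$, $i\in P$, are independent uniform $s$ bit strings. Participant
$i$ stores $W_i$, which consists of $S_i$ and her share. We write $W_A$ for
$(W_i)_{i\in A}$, and similarly for other variables.

A {\em protocol} is a finite sequence of messages sent over private two-party
channels. The sender, the receiver and the length of each message are fixed
in advance. A message is computed from the sender's input, her fresh private
coins, and the messages she has received in this run. Everyone follows the
protocol. The {\em view} of a set of participants consists of their inputs,
their coins, and the messages they send or receive.

\begin{definition}\label{def:scheme}
A {\em gruppen scheme with private recovery} consists of a joint distribution
of the $W_i$ and, for every $p\in P$ and every $k$-element set
$B\subseteq P-p$ of {\em helpers}, a protocol run by $B\cup\{p\}$. Helper $i$
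has input $W_i$, and $p$ has no input. We require that
\begin{enumerate}
\item at the end of the protocol $p$ always outputs $S_p$;
\item for every finite sequence of recoveries and every $A\subset P$ with
$k-1$ members, $W_A$ together with the views of $A$ in all these runs is
independent of $S_{P-A}$.
\end{enumerate}
The scheme has {\em redundancy} $r$ if every share has at most $(n-k+r)s$
bits. Its {\em cost} is the largest number of bits sent in one recovery,
divided by $s$. We let $c(r)$ be the infimum of the cost over all $s$ and all
schemes with redundancy $r$.
\end{definition}

Any $k$ participants can simulate a recovery, so their data determine all the
secrets. As the secrets are independent, the second condition says that $A$
learns nothing about an outside secret even when all the other secrets are
revealed. Thus these are sound and perfect gruppen schemes in the sense of
\cite{csirmaz}. A recovery does not change the stored data, and it returns
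only the secret; restoring a lost share is not counted.

\begin{theorem}\label{thm:main}
For all $2\le k<n$ the following hold.

\noindent a) $c(0)=k(k+1)/2$.

\noindent b) If $0\le r\le (k-1)/2$, then
$$
   \frac{k(k-1)}{4r+2}\ \le\ c(r)-k\ \le\ \frac{k(k-1)}{r+1}.
$$
c) If $(k-1)/2\le r\le k-1$, then
$$
   k-1-r\ \le\ c(r)-k\ \le\ 2(k-1-r).
$$
In particular, $c(r)=\Theta(k^2/(r+1))$ for $0\le r\le k-1$, with absolute
constants.
\end{theorem}

The upper bounds come from the following schemes.

\begin{theorem}\label{thm:schemes}
Let $1\le\tau\le k$, $2^w>n$ and $s=w\binom k\tau$. There is a gruppen scheme
with private two-round recovery which has
$$
   \text{redundancy }\ \frac{k-\tau}{\tau+1}
   \qquad\text{and cost }\ k+\binom k2-\binom{k-\tau}2 .
$$
\end{theorem}

Take $n=1000$, $k=100$, and secrets of $1000$ bits. Shamir's scheme has shares
of size $999s$ and cost $100$. Shares of the optimal size $900s$ force a cost
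of $5050$. The case $\tau=1$ keeps half of the saving at a cost of $199$.

A {\em dealer-free set-up} is a protocol in which each $i\in P$ starts with
$S_i$ only and ends with $W_i$. The view of any $k-1$ participants must be
independent of the secrets of the others.

\begin{theorem}\label{thm:setup}
a) Every dealer-free set-up of a $k$ out of $n$ gruppen scheme sends at least
$n(n-1)s$ bits, whatever the share size and the number of rounds.

\noindent b) The schemes behind the upper bounds of Theorem \ref{thm:main},
including the one with optimal share size, can be set up in one round with
exactly $n(n-1)s$ bits. Privacy holds for the set-up and all later recoveries
together.
\end{theorem}

The set-up in \cite{csirmaz} sends $n(n-1)(n-k)s$ bits.

We do not determine the exact value of $c(r)$ for $0<r<k-1$. Also, the secret
length in Theorem \ref{thm:schemes} can be exponential in $k$, and we do not
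know whether it has to be.

\bigskip
The idea of the construction can be seen when $n=3$ and $k=2$. Let the
secrets $a$, $b$, $c$ be field elements, and distribute only the {\em check
sum} $a+b+c$, using Shamir's 2 out of 3 scheme. Two participants can compute
the sum and subtract their own secrets. One participant sees only a random
field element. So this is a gruppen scheme with optimal shares.

In general we share many check sums, and the helpers evaluate those which
involve the lost secret. Suppose that a check sum involves only $p$ and a
single helper $j$. Then it is enough for $j$ to exchange a mask with each of
the other helpers. If $j$ is outside the coalition, these masks protect
everybody outside it. If both $j$ and $p$ are inside, then the check sum
involves only secrets which the coalition owns anyway. Short check sums thus
make recovery cheap. We need enough of them to serve every helper set, and
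they must span a space of small dimension, as this dimension is the share
size.

\section{You must talk at least this much}\label{sec:bounds}

The informal reasoning is the following. In a recovery the messages of helper
$i$ carry $s$ bits of information about $W_i$. Let $t-1$ different
participants recover their secrets, one after the other. In each run ignore
the channels between $i$ and the later participants of a list of length $t$.
The remaining messages of $i$ are seen by coalitions which must not know the
later secrets, so every run reveals {\em new} information about $W_i$. At the
end $W_i$ must still hold $n-k+1$ unknown secrets' worth of information.
Therefore either $W_i$ is long, or the $\binom t2$ ignored channels carry
many bits.

We use Shannon entropy $\HH$ and mutual information $\II$. The first lemma is
a standard bound on key agreement, see \cite{csiszar-narayan}. We include the
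proof for the form we need.

\begin{lemma}\label{lemma:key}
Let the players of a protocol be split into sets $A$ and $U$, where
$|U|=m\ge2$. Suppose that the initial data (input and coins) of the members
of $U$ are mutually independent given the initial data of $A$. Let $V$ and
$V_h$ be the final views of $A$ and of $h\in U$. If $K$ is a function of
$(V,V_h)$ for every $h\in U$, then the members of $U$ send each other at
least $(m-1)\HH(K\mid V)$ bits.
\end{lemma}
\begin{proof}
Let $V$ and $V_h$ denote the current views while the protocol runs, and put
$$
   \Delta=\sum_{h\in U}\HH(V_h\mid V)-\HH(V_U\mid V).
$$
At the start $\Delta=0$. A message sent by a member of $A$ is a function of
$V$ and changes nothing. A message $M$ from $h\in U$ to $A$ lowers both
$\HH(V_h\mid V)$ and $\HH(V_U\mid V)$ by $\HH(M\mid V)$, and raises no other
term. So $\Delta$ does not grow. A message inside $U$ leaves $\HH(V_U\mid V)$
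unchanged, and raises one term of the sum by at most its length.

At the end $\HH(V_h\mid V)=\HH(K\mid V)+\HH(V_h\mid K,V)$, and the same holds
with $V_U$ in place of $V_h$. Subadditivity gives
$\Delta\ge(m-1)\HH(K\mid V)$.
\end{proof}

Consider the recovery of $S_p$ by $B$, and let $i\in B$. Apply the lemma with
$A=B-i$, $U=\{i,p\}$ and $K=S_p$. The initial data of $p$ are just her coins,
so the independence condition holds. The secret $S_p$ is determined by $W_B$
and also by the view of $p$, and it is independent of the view of $A$. Hence
$i$ and $p$ exchange at least $s$ bits. Consequently, in a scheme of cost $c$,
\begin{equation}\label{eq:helpers}
   \text{the helpers send each other at most $(c-k)s$ bits in any recovery.}
\end{equation}

Now fix a set $T$ of $k+1$ participants. For distinct $p,i,j\in T$ let
$\ell(p;i,j)$ be the number of bits exchanged between $i$ and $j$ when $T-p$
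recovers $S_p$.

\begin{lemma}\label{lemma:chain}
If $i,p_1,\dots,p_t$ are distinct members of $T$, where $1\le t\le k$, then
$$
   \HH(W_i)\ \ge\ (n-k+t)s-\sum_{1\le u<v\le t}\ell(p_u;i,p_v).
$$
\end{lemma}
\begin{proof}
For $u=1,\dots,t-1$, in this order, let $T-p_u$ recover the secret of $p_u$.
Let $M_u$ be the list of all messages which $i$ sends or receives in run $u$.
Let $E_u$ be what remains of $M_u$ after deleting the messages exchanged with
$p_{u+1},\dots,p_t$. We write $E_{<v}$ for $(E_1,\dots,E_{v-1})$.

The set $A_v=T-\{i,p_v\}$ has $k-1$ members. If $u<v$, then every message in
$E_u$ is sent or received by one of them. By privacy,
\begin{equation}\label{eq:indep}
   (W_{A_v},E_{<v})\ \text{ is independent of }\ S_{P-A_v}
   \qquad(1\le v\le t).
\end{equation}

Fix $u<t$, and put $Y=E_{<u}$. We claim that
\begin{equation}\label{eq:step}
   \II(W_i;M_u\mid Y)\ge s.
\end{equation}
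Let $\xi$ be the coins of $i$ in run $u$. Let $Z$ consist of $W_{A_u}$ and the
coins of all other players in this run. As $p_u$ has no input, $M_u$ is the
transcript of a two-party protocol between one party holding $(W_i,\xi)$ and
another holding $Z$. Each of its messages is a function of the earlier ones
and of the data of one party. Conditioning on such a message cannot increase
the mutual information between the parties. (This is a common tool in lower
bounds for secure computation, see \cite{data}.) Therefore
$$
   \II(W_i;Z\mid Y,M_u)\le\II(W_i,\xi;Z\mid Y,M_u)\le\II(W_i,\xi;Z\mid Y)
   =\II(W_i;Z\mid Y),
$$
where the last step uses that $\xi$ is fresh. Expanding
$\II(W_i;Z,M_u\mid Y)$ by the chain rule in both orders, we get
$$
   \II(W_i;M_u\mid Y)\ge\II(W_i;M_u\mid Z,Y).
$$
The secret $S_{p_u}$ is a function of $(W_i,Z)$, which contains the data of
$k$ participants. It is also a function of $(M_u,Z)$, from which the output of
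$p_u$ can be computed. So the right hand side is at least
$\HH(S_{p_u}\mid Z,Y)$. The coins in $Z$ are fresh, thus this entropy equals
$\HH(S_{p_u}\mid W_{A_u},Y)$, which is $s$ by (\ref{eq:indep}). This proves
(\ref{eq:step}).

Deleting messages loses at most their total length, so
$$
   \II(W_i;E_u\mid E_{<u})\ge s-\sum_{v>u}\ell(p_u;i,p_v).
$$
Finally, $W_i$ and $W_{A_t}$ determine all the secrets. Using
(\ref{eq:indep}) once more,
$$
   \HH(W_i\mid E_{<t})\ge\HH(W_i\mid W_{A_t},E_{<t})
   \ge\HH(S_{P-A_t}\mid W_{A_t},E_{<t})=(n-k+1)s.
$$
The lemma follows from
$\HH(W_i)=\sum_{u<t}\II(W_i;E_u\mid E_{<u})+\HH(W_i\mid E_{<t})$.
\end{proof}

The case $t=1$ is the share size bound of \cite{csirmaz}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Take a scheme with redundancy $r$ and cost $c$. Then
$\HH(W_i)\le(n-k+r+1)s$ for all $i$. Average Lemma \ref{lemma:chain} over all
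choices of $i,p_1,\dots,p_t$ in $T$. For each $u<v$ the triple $(p_u,i,p_v)$
is uniform among the triples of distinct members of $T$. By
(\ref{eq:helpers}) the mean of $\ell(p_u;i,p_v)$ is at most
$(c-k)s/\binom k2$. Rearranging,
\begin{equation}\label{eq:lower}
   c-k\ \ge\ k(k-1)\,\frac{t-1-r}{t(t-1)}\qquad(2\le t\le k).
\end{equation}
The choice $t=2$ gives the lower bound in a), and $t=k$ gives the one in c).
For b) pick $2\le t\le k$ with $(t-2)/2\le r\le(t-1)/2$. The function
$(t-1-r)(4r+2)$ is concave in $r$, and equals $t(t-1)$ at both ends of this
interval. So it is at least $t(t-1)$ inside, and (\ref{eq:lower}) gives
$c-k\ge k(k-1)/(4r+2)$.
\end{proof}

Observe that privacy was used only for sequences of at most $k-1$ recoveries.

\section{A (nearly optimal) scheme}\label{sec:scheme}

Fix $\tau$, $w$ and $s$ as in Theorem \ref{thm:schemes}, and put
$L=\binom k\tau$. Let $\F$ be the field with $2^w$ elements; in characteristic
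two we need no signs. Choose distinct nonzero $\alpha_g\in\F$ for $g\in P$,
and let $v_g=(1,\alpha_g,\dots,\alpha_g^{k-1})$. Any $k$ of these vectors form
a basis of $\F^k$.

Let $\Lambda$ be the space of {\em alternating $\tau$-forms} on $\F^k$, that
is, of the multilinear functions of $\tau$ vectors which vanish whenever two
arguments are equal. Over $\F$ such a form is symmetric. Thus for
$\omega\in\Lambda$ and a $\tau$-element set $J\subseteq P$ we may write
$\omega(J)$ for the value of $\omega$ at the vectors $v_j$, $j\in J$. The
dimension of $\Lambda$ is $L$. For every $k$-element set $B\subseteq P$, a
form is determined by its $L$ values $\omega(J)$ with $J\subseteq B$. We
identify the secrets with elements of $\Lambda$.

To each $X\subseteq P$ with $\tau+1$ members belongs a {\em check sum}, namely
the linear functional on $\Lambda^P$ given by
$$
   \sigma_X\big((\omega_g)_{g\in P}\big)=\sum_{g\in X}\omega_g(X-g).
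$$
For $\tau=1$ these are the sums $\omega_p(v_j)+\omega_j(v_p)$.

\begin{lemma}\label{lemma:rank}
The check sums span a space of dimension at most $(n-k)L+\binom k{\tau+1}$.
\end{lemma}
\begin{proof}
The linear maps $D:\F^k\to\Lambda$ form a space of dimension $kL$. For such a
map let
$$
   \delta D(u_0,\dots,u_\tau)=\sum_{t=0}^{\tau}
      D(u_t)(u_0,\dots,u_{t-1},u_{t+1},\dots,u_\tau).
$$
This function is multilinear. It is also alternating: if $u_a=u_b$ with
$a\ne b$, then the terms $t=a$ and $t=b$ cancel and the others vanish. The
alternating $(\tau+1)$-forms have dimension $\binom k{\tau+1}$, so the kernel
of $\delta$ has dimension at least $kL-\binom k{\tau+1}$.

For $D$ in this kernel every check sum vanishes on the tuple
$(D(v_g))_{g\in P}$. Different maps give different tuples, as the $v_g$ span
$\F^k$. Hence the common kernel of the check sums has dimension at least
$kL-\binom k{\tau+1}$, inside a space of dimension $nL$.
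\end{proof}

The tuples in this proof are the codewords of a determinant code
\cite{elyasi}; for descriptions of such codes by multilinear algebra see
\cite{duursma}.

\medskip
The shares are made as follows. For each $g\in P$ pick independently a
uniform polynomial $f_g$ of degree below $k$, with coefficients in $\Lambda$,
subject to $f_g(0)=S_g$. Write $f(x)=(f_g(x))_{g\in P}$. Fix a public basis
of the span of the check sums. The {\em share} of participant $i$ is the list
of the values which these basis functionals take at $f(\alpha_i)$. From this
list she can compute $\sigma_X(f(\alpha_i))$ for every $X$.

By Lemma \ref{lemma:rank} a share consists of at most
$(n-k)L+\binom k{\tau+1}$ field elements, while a secret consists of $L$. So
the scheme has redundancy $\binom k{\tau+1}/L=(k-\tau)/(\tau+1)$, as claimed.

For a coalition $A$ with $k-1$ members define
$$
   Z_A=\big(\,(f_a)_{a\in A},\ (f(\alpha_a))_{a\in A}\,\big).
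$$
Thus $Z_A$ contains the whole polynomials of the members of $A$, and their
Shamir shares of everybody's secret. It determines $W_A$. For $g\notin A$ it
contains only $k-1$ values of $f_g$, taken at nonzero places. These are
uniform whatever $S_g$ is, so
\begin{equation}\label{eq:ZA}
   Z_A\ \text{ is independent of }\ S_{P-A}.
\end{equation}
We will see that recoveries tell the coalition nothing beyond $Z_A$.

\section{Getting a secret back}\label{sec:recovery}

Let $B$ be the set of helpers of $p$. Take the public Lagrange coefficients
$\lambda_i$ for which $f(0)=\sum_{i\in B}\lambda_if(\alpha_i)$. Participant
$p$ needs the values $S_p(J)$ for the $L$ subsets $J\subseteq B$ of size
$\tau$. These are computed in parallel, with independent coins.

Fix $J$ and let $X=J\cup\{p\}$. Helper $i$ computes
$$
   y_i=\begin{cases}
      \lambda_i\,\sigma_X(f(\alpha_i))+S_i(X-i)&\text{if $i\in J$,}\\
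      \lambda_i\,\sigma_X(f(\alpha_i))&\text{if $i\in B-J$.}
   \end{cases}
$$
By linearity,
\begin{equation}\label{eq:sum}
   \sum_{i\in B}y_i=\sigma_X(f(0))+\sum_{j\in J}S_j(X-j)=S_p(J).
\end{equation}
Let $G_J$ be the graph on $B$ whose edges are the pairs with at least one end
in $J$. In the first round, for each edge of $G_J$, one end picks a uniform
{\em mask} from $\F$ and sends it to the other end. In the second round
helper $i$ sends $p$ the element $z_i$, which is $y_i$ plus the masks on all
edges at $i$. Every mask occurs twice, so the sum of the $z_i$ is $S_p(J)$.

The graph $G_J$ has $\binom k2-\binom{k-\tau}2$ edges, and there are $k$
messages to $p$. Each message is a field element, and this is done $L$ times.
So the cost is as stated in Theorem \ref{thm:schemes}. It remains to prove
privacy.

\begin{lemma}\label{lemma:private}
Let $A$ have $k-1$ members. Given all the polynomials $f_g$, the distribution
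of the view of $A$ in a recovery depends only on $Z_A$.
\end{lemma}
\begin{proof}
The sets $J$ use independent masks, so we may look at one of them. The
coalition sees the masks on the edges which meet $A$, and these are uniform.
For $i\in A\cap B$ the value $y_i$ is a function of $Z_A$, so $z_i$ is a
function of $Z_A$ and these masks. If $p\notin A$, then the coalition sees
nothing else.

Suppose $p\in A$, and let $U=B-A$. Now the coalition also sees $z_i$ for
$i\in U$. Removing the masks it knows leaves $z'_i$, which is $y_i$ plus the
masks on the edges of $G_J$ that join $i$ to other members of $U$. There are
two cases.

If $J\subseteq A$, then $G_J$ has no edge inside $U$, and
$z'_i=\lambda_i\sigma_X(f(\alpha_i))$. This involves only the polynomials
$f_g$ with $g\in X$. As $X\subseteq A$, they are part of $Z_A$.

Otherwise pick $j\in J\cap U$. It is joined to all other members of $U$, and
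the masks on these edges make the values $z'_i$, $i\in U-j$, uniform and
independent, also given the masks known to $A$. The last value $z'_j$ is then
fixed by (\ref{eq:sum}), since
$$
   \sum_{i\in U}z'_i=\sum_{i\in U}y_i=S_p(J)+\sum_{i\in A\cap B}y_i .
$$
The right hand side is a function of $Z_A$, because $p\in A$.
\end{proof}

Different runs use independent masks. So, given the polynomials, the joint
distribution of $W_A$ and the views of $A$ in any sequence of recoveries
depends only on $Z_A$. By (\ref{eq:ZA}) these data are independent of
$S_{P-A}$. This completes the proof of Theorem \ref{thm:schemes}.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
The scheme with $\tau=k$ has redundancy $0$ and cost $k+\binom k2$, which
proves a).

Two schemes can be {\em mixed}: cut each secret into two parts, in proportion
$\theta:1-\theta$, and apply the schemes independently to the parts. Privacy
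is preserved, and the redundancies and the costs are averaged with these
weights. Every rational $\theta$ is possible for a suitable $s$. As $c(r)$ is
an infimum, we may use any real $\theta\in[0,1]$, approximating it from the
side of smaller redundancy.

The scheme with parameter $\tau$ has $r+1=(k+1)/(\tau+1)$, and its cost is at
most $k+\tau(k-1)$. For b) choose $2\le\tau\le k$ and $\theta\in[0,1]$ such
that
$$
   r+1=\theta\,\frac{k+1}{\tau+1}+(1-\theta)\,\frac{k+1}{\tau}
      =\frac{(k+1)(\tau+1-\theta)}{\tau(\tau+1)} .
$$
Mixing the schemes $\tau$ and $\tau-1$ gives $c(r)-k\le(k-1)(\tau-1+\theta)$.
Since $(\tau+1-\theta)(\tau-1+\theta)\le\tau^2$, we get
$$
   (r+1)\big(c(r)-k\big)\le(k-1)\,\frac{(k+1)\tau}{\tau+1}\le(k-1)k .
$$

For c) we use the plain Shamir scheme as well. There $i$ keeps $f_g(\alpha_i)$
for all $g\ne i$, and as a helper of $p$ she sends $f_p(\alpha_i)$ to $p$.
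Again the view of $A$ is a function of $Z_A$. This scheme has redundancy $k-1$
and cost $k$. The scheme with $\tau=1$ has redundancy $(k-1)/2$ and cost
$2k-1$. Mixing the two gives $c(r)-k\le2(k-1-r)$.
\end{proof}

\section{How to start without a dealer}\label{sec:setup}

Our shares are computed locally from ordinary Shamir shares, and this makes
the set-up cheap.

\begin{proof}[Proof of Theorem \ref{thm:setup}]
b) Each participant $g$ picks her own polynomial $f_g$, and sends the $s$ bits
of $f_g(\alpha_i)$ to every other participant $i$. Now $i$ knows
$f(\alpha_i)$. She computes her share from it and discards everything except
$W_i$. In a mixed scheme this is done for both parts of the secrets.
Altogether $n(n-1)s$ bits are sent. The view of a coalition $A$ is exactly
$Z_A$. So by (\ref{eq:ZA}) and Lemma \ref{lemma:private} the set-up and all
later recoveries are jointly private, even if the members of $A$ discard
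nothing.

a) Let $U$ be any set of $m=n-k+1\ge2$ participants, and let $A=P-U$. The
initial data of the participants are independent. For each $h\in U$ the final
views of $A$ and $h$ determine the stored data of $k$ participants, hence they
determine $K=S_U$. The view of $A$ alone is independent of $K$, whose entropy
is $ms$. By Lemma \ref{lemma:key} the members of $U$ send each other at least
$m(m-1)s$ bits.

Each pair of participants lies in a fraction $\binom m2/\binom n2$ of the sets
$U$. Averaging over $U$ shows that the total number of bits is at least
$m(m-1)s\cdot\binom n2/\binom m2=n(n-1)s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chor-kush}
B.~Chor, E.~Kushilevitz,
\newblock A communication-privacy tradeoff for modular addition,
\newblock {\em Information Processing Letters}, vol 45 (1993), pp. 205--210

\bibitem{csirmaz}
L.~Csirmaz,
\newblock Gruppen secret sharing, or, how to share several secrets if you must?
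\newblock arXiv:1310.4652 (2013)

\bibitem{csiszar-narayan}
I.~Csisz\'ar, P.~Narayan,
\newblock Secrecy capacities for multiple terminals,
\newblock {\em IEEE Trans. Inform. Theory}, vol 50 (2004), pp. 3047--3061

\bibitem{data}
D.~Data, V.~M.~Prabhakaran, M.~M.~Prabhakaran,
\newblock Communication and randomness lower bounds for secure computation,
\newblock {\em IEEE Trans. Inform. Theory}, vol 62 (2016), pp. 3901--3929

\bibitem{duursma}
I.~Duursma, X.~Li, H.-P.~Wang,
\newblock Multilinear algebra for distributed storage,
\newblock {\em SIAM J. Appl. Algebra Geom.}, vol 5 (2021)

\bibitem{secure-det}
A.~Elmahdy, M.~Kleckler, S.~Mohajer,
\newblock Secure determinant codes for distributed storage systems,
\newblock arXiv:2201.00313

\bibitem{elyasi}
M.~Elyasi, S.~Mohajer,
\newblock Determinant coding: a novel framework for exact-repair regenerating
codes,
\newblock {\em IEEE Trans. Inform. Theory}, vol 62 (2016), pp. 6683--6697

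\bibitem{huang-bruck}
W.~Huang, J.~Bruck,
\newblock Generic secure repair for distributed storage,
\newblock arXiv:1706.00500 (2017)

\bibitem{anarkey}
A.~Kate, P.~Mukherjee, H.~Saleem, P.~Sarkar, B.~Roberts,
\newblock ANARKey: a new approach to (socially) recover keys,
\newblock Cryptology ePrint Archive (2025)

\bibitem{laing-stinson}
T.~M.~Laing, D.~R.~Stinson,
\newblock A survey and refinement of repairable threshold schemes,
\newblock {\em J. Math. Cryptology}, vol 12 (2018), pp. 57--81

\bibitem{pawar}
S.~Pawar, S.~El~Rouayheb, K.~Ramchandran,
\newblock Securing dynamic distributed storage systems against eavesdropping
and adversarial attacks,
\newblock {\em IEEE Trans. Inform. Theory}, vol 57 (2011), pp. 6734--6753

\bibitem{shamir}
A.~Shamir,
\newblock How to share a secret,
\newblock {\em Commun. of the ACM}, vol 22 (1979), pp. 612--613

\bibitem{stinson-wei}
D.~R.~Stinson, R.~Wei,
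\newblock Combinatorial repairability for threshold schemes,
\newblock arXiv:1609.01240 (2016)

\bibitem{sun}
H.~Sun,
\newblock The capacity of interactive secure summation,
\newblock arXiv:2610.29954 (2026)

\end{thebibliography}
\end{document}
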